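# Sharp worst-case bounds for the accelerated modulus-based matrix splitting method for a class of nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how far the results of Huang and Ma on the accelerated modulus-based method can be improved when the system matrix is positive definite, the first splitting matrix is symmetric positive definite and the nonlinearity is Lipschitz. We find the exact set of Lipschitz constants and splitting errors for which some scalar parameter gives linear convergence on the whole class. For exact splittings and a Lipschitz constant $0<L<\lambda_{\min}$, we obtain the worst-case convergence factor for every scalar parameter. In that case the optimal parameter is asymptotic to $\sqrt{\lambda_{\max}(\lambda_{\min}-3L/4)}$ as the condition number grows with $L/\lambda_{\min}$ fixed. Moreover, no diagonal parameter matrix improves the known worst-case rate by more than a factor 2, and this constant is sharp. For splitting errors of order $\kappa^{-1/2}$, where $\kappa$ is the condition number, we find the worst-case rate to leading order. All lower bounds come from affine problems of order at most three.

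**Keywords** Nonlinear complementarity problems · Modulus-based method · Matrix splitting · Lower bound · Optimal parameter

**Mathematics Subject Classification** 90C33 · 65F10 · 65K15

## 1 Introduction

This paper is concerned with the nonlinear complementarity problem
$$z\ge0,\qquad w=Az+\Psi(z)\ge0,\qquad z^Tw=0,\tag{1.1}$$
where $A\in R^{n\times n}$ is positive definite, not necessarily symmetric, and $\Psi:R^n\to R^n$ has Lipschitz constant $L$ in the Euclidean norm. For constant $\Psi$, (1.1) is the linear complementarity problem. Applications are described in Cottle et al. (1992) and Facchinei and Pang (2003).

For the linear problem, the modulus method with a scalar parameter was analyzed by Dong and Jiang (2009). Bai (2010) combined the modulus method with a matrix splitting, and Zheng and Yin (2013) added a second splitting to obtain the accelerated method. Nonlinear versions were studied by Xia and Li (2015), Ma and Huang (2016) and Li and Yin (2017). See Kumar et al. (2026) for a recent survey of the linear case.

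Huang and Ma (2018) treat the accelerated method for a general Lipschitz map $\Psi$. Let $A=M_1-N_1=M_2-N_2$, where $M_1$ is symmetric with extreme eigenvalues $0<\lambda_1<\lambda_2$. Put $\kappa=\lambda_2/\lambda_1$, $L_1=L/\lambda_1$ and $\tau_i=\|M_1^{-1}N_i\|_2$. Their Theorem 3.2 gives convergence for a suitable parameter matrix $\omega I$ when
$$\tau_1+\tau_2<\frac{1-L_1}{\sqrt\kappa}.\tag{1.2}$$
Their Theorem 3.3 minimizes their bound on the convergence factor. The minimizer and the minimum are
$$\omega^*=\sqrt{\lambda_1\lambda_2},\qquad \rho^*=\frac{[1+2(\tau_1+\tau_2)]\sqrt\kappa+2L_1-1}{\sqrt\kappa+1}.\tag{1.3}$$

We ask how much of (1.2) and (1.3) is forced by the method itself, and prove the following.

1. For $\tau_1=\tau_2=0$ and $0<L_1<1$, we find the worst-case factor for every $\omega$ and $\kappa$. Its minimum satisfies $(\rho^*)^2<\rho_{\rm opt}<\rho^*$, and the exponent 2 is sharp. For fixed $L_1$ and $\kappa\to\infty$, the minimizer is asymptotic to $\sqrt{\lambda_2(\lambda_1-3L/4)}$. Diagonal parameter matrices cannot bring the worst-case factor below $(\rho^*)^2$.
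2. We replace (1.2) by a necessary and sufficient condition, valid for every $\kappa$. For fixed $0<L_1<1$ and large $\kappa$ it reads, to leading order,
$$\tau_1<2\sqrt{(1-L_1)/\kappa},\qquad \tau_2<2/\sqrt\kappa .$$
3. Throughout this region we determine the leading term of the worst-case rate as $\kappa\to\infty$ with $L_1$ and $\tau_i\sqrt\kappa$ fixed.

For $N_1=N_2=O$ and a scalar parameter, the method is the splitting of Davis and Yin (2017) with relaxation factor 2. Tight rates without the term $\Psi$ are known (Giselsson and Boyd 2017). Ryu et al. (2020) and Lee et al. (2022) study tight one-step Lipschitz constants of the Davis–Yin operator. Such constants do not give our rates: at the optimal parameter the iteration map can expand Euclidean distances (Remark 3.1).

Our upper bounds use instead the multipliers of Zames and Falb (1968) and the homotopy argument of Megretski and Rantzer (1997). The use of these tools for linear rates is due to Lessard et al. (2016), Boczar et al. (2017) and Freeman (2018). Exact asymptotic rates of momentum methods were recently found by Pokutta and Stellato (2026) and by Pasechnyuk-Vilensky and Takáč (2026). Our contribution consists of the extremal complementarity problems and of multipliers that match them.

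Section 2 recalls the method and gives the lemmas. Section 3 treats exact splittings and the optimal parameter, and Section 4 treats general splittings. Examples and conclusions follow in Sections 5 and 6.

## 2 Accelerated modulus-based matrix splitting iteration method

We write $\|\cdot\|$ for the Euclidean norm, $|x|$ for the componentwise absolute value and $x_\pm=(|x|\pm x)/2$. The spectral radius is denoted by $\operatorname{spr}$, and the coordinate vectors by $\mathbf e_i$. We abbreviate $M=M_1$. Throughout,
$$0<\lambda_1<\lambda_2,\qquad L>0,\qquad 0\le\tau_1,\tau_2<1,\qquad h=\sqrt\kappa,\qquad \chi=\frac{\kappa+1}{2\sqrt\kappa}.$$
Note that $1<\chi<h$.

**Algorithm 2.1** (Huang and Ma 2018) Choose a positive diagonal matrix $\Omega$, a number $\gamma>0$ and $x^0\in R^n$. For $k=0,1,\dots$, put $z^k=(|x^k|+x^k)/\gamma$ and determine $x^{k+1}$ from
$$(M_1+\Omega)x^{k+1}=N_1x^k+(\Omega-M_2)|x^k|+N_2|x^{k+1}|-\gamma\Psi(z^k).\tag{2.1}$$

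The fixed points are the vectors $x^*=\frac\gamma2(z^*-\Omega^{-1}w^*)$, where $(z^*,w^*)$ solves (1.1). Put
$$e^k=x^k-x^*,\qquad d^k=|x^k|-|x^*|,\qquad \varphi^k=\gamma[\Psi(z^k)-\Psi(z^*)].$$
Since $M_2=M-N_1+N_2$, equation (2.1) becomes
$$(M+\Omega)e^{k+1}=(\Omega-M)d^k+N_1(e^k+d^k)+N_2(d^{k+1}-d^k)-\varphi^k.\tag{2.2}$$

**Definition 2.1** The class $\mathcal P$ consists of all problems (1.1), of any order, together with splittings $A=M_1-N_1=M_2-N_2$, such that:

- $A$ is positive definite and $M_2$ is nonsingular;
- $M$ is symmetric with spectrum in $[\lambda_1,\lambda_2]$;
- $\|M^{-1}N_i\|\le\tau_i$ for $i=1,2$, and $\Psi$ is $L$-Lipschitz.

The *convergence factor* $\operatorname{cf}(\Omega)$ of a problem is the infimum of all $\rho\in(0,1)$ for which there are a fixed point $x^*$ and a constant $C$ with
$$\|x^k-x^*\|\le C\rho^k\|x^0-x^*\|\quad\text{for all }x^0\text{ and }k.$$
If there is no such $\rho$, we put $\operatorname{cf}(\Omega)=1$. The *worst-case factor* is $\mathcal R(\omega)=\sup_{\mathcal P}\operatorname{cf}(\omega I)$. The *rate* corresponding to a factor $\rho$ is $-\ln\rho$.

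We use $\operatorname{cf}(\Omega)$ only when $N_2=O$ or $\Omega=\omega I$. In the latter case (2.1) is uniquely solvable because $\|(M+\omega I)^{-1}N_2\|\le\tau_2<1$.

We need the following special case of the minimax theorem.

**Lemma 2.1** (Sion 1958) *Let $\Phi_1,\Phi_2$ be continuous concave functions on a convex subset $Y$ of a Euclidean space. If every convex combination of them is positive somewhere on $Y$, then both are positive at a common point of $Y$.*

For $0\le\tau<1$, let $r_\tau=\max\{\lambda_1,\tau(\lambda_1+\lambda_2)/2\}$ and
$$\nu(\tau)=\begin{cases}(1-\tau)\lambda_1,&\tau\le 2/(\kappa+1),\\[2pt] \dfrac{\lambda_1\lambda_2}{\lambda_1+\lambda_2}-\dfrac{\tau^2(\lambda_1+\lambda_2)}4,&\tau\ge2/(\kappa+1).\end{cases}$$
This function is continuous and decreasing. Its zero is $1/\chi$, the Kantorovich constant or first antieigenvalue (Gustafson 1968).

**Lemma 2.2** *For $\lambda\in[\lambda_1,\lambda_2]$,*
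$$2\lambda-\tau(r_\tau+\lambda^2/r_\tau)\ge2\nu(\tau).\tag{2.3}$$
*For $M$ as in Definition 2.1 and every unit vector $\xi$, we have $\xi^TM\xi-\tau\|M\xi\|\ge\nu(\tau)$. Equality holds for some $\xi$ when $M=\operatorname{diag}(\lambda_1,\lambda_2)$.*

*Proof* Let $g(\lambda)=(\lambda^2+\lambda_1\lambda_2)/(\lambda_1+\lambda_2)$. Then $\lambda\ge g(\lambda)$ on the interval, with equality at its ends, and $\nu(\tau)=g(r_\tau)-\tau r_\tau$. Moreover,
$$g(\lambda)-\frac\tau2\Big(r_\tau+\frac{\lambda^2}{r_\tau}\Big)-\nu(\tau)=(\lambda^2-r_\tau^2)\Big(\frac1{\lambda_1+\lambda_2}-\frac\tau{2r_\tau}\Big)\ge0.$$
This proves (2.3). Average (2.3) over the eigencomponents of $\xi$ and use $2\|M\xi\|\le r_\tau+\|M\xi\|^2/r_\tau$ to obtain the second claim. For equality, choose $\xi$ with $\|M\xi\|=r_\tau$. □

Thus $Az+\Psi(z)$ is continuous and strongly monotone when $L<\nu(\tau_1)$. Problem (1.1) then has exactly one solution (Facchinei and Pang 2003, Theorem 2.3.3).

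The next lemma is the source of the lower bounds.

**Lemma 2.3** *Let $S$ be diagonal with entries $\pm1$, and let $P=(I+S)/2$, $Q=I-P$. For every matrix $K$ there is a vector $b$, independent of $\Omega$, such that the problem with $\Psi(z)=Kz+b$ satisfies $\operatorname{cf}(\Omega)\ge\min\{1,\operatorname{spr}G\}$, where*
$$G=(M+\Omega-N_2S)^{-1}\big[(\Omega-M-N_2)S+2(N_1-K)P\big].\tag{2.4}$$
*Suppose in addition that $N_1=N_2=O$ and $\rho=(1-s)/(1+s)$ with $0<s<1$. Put*
$$\begin{aligned}B_+&=(M-s\Omega+(1+s)K)P+(\Omega-sM)Q,\\ B_-&=(\Omega-sM-(1+s)K)P+(M-s\Omega)Q.\end{aligned}$$
*If one of $\det B_\pm$ is nonpositive, then $\operatorname{cf}(\Omega)\ge\rho$. If one is negative, then $\operatorname{cf}(\Omega)>\rho$.*

*Proof* Let $\mathbf 1=(1,\dots,1)^T$ and $b=Q\mathbf 1-(A+K)P\mathbf 1$. Then $(P\mathbf 1,Q\mathbf 1)$ solves (1.1), and the corresponding $x^*$ has the strict sign pattern $S$. Near $x^*$ we have $d^k=Se^k$, so (2.2) reads $e^{k+1}=Ge^k$.

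If the estimate in Definition 2.1 holds with some $\rho<1$, this $x^*$ is the only fixed point. Taking $e^0$ small, depending on $k$, gives $\|G^k\|\le C\rho^k$. This proves the first claim.

For the second, note that $B_\pm=\frac{1+s}2(M+\Omega)(\rho I\mp G)$ and that $\det(tI\mp G)>0$ for large $t$. □

For $\Omega=\omega I$, we may take for $S$ any symmetric orthogonal matrix. Indeed, an orthogonal change of basis makes $S$ diagonal and preserves the conditions in Definition 2.1.

For the upper bounds, let $\mathcal M$ be the set of finite nonnegative combinations of the functions
$$1,\qquad |1-\mu|^2,\qquad 1-\mu^j,\qquad 1-\bar\mu^j\qquad(j\ge1)$$
of a complex variable $\mu$. We always write $\theta=\arg\mu$ and $\zeta=\sin^2(\theta/2)$.

**Lemma 2.4** *Let $L<\nu(\tau_1)$, $\omega>0$, $0<\rho<1$ and $m\in\mathcal M$. Let $n_0=c_0+c_1|1-\mu|^2$ with $c_0>0$, $c_1\ge0$, and let $n_1,n_2$ be positive continuous functions of $\zeta\in[0,1]$. Put $\alpha=\omega+\lambda$, $\beta=\omega-\lambda$ and*
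$$W=n_0L^2+n_1\tau_1^2,\qquad X=n_2\tau_2^2|1-\mu|^2,\qquad \Lambda=\frac1{n_0}+\frac{\lambda^2}{n_1}+\frac{\lambda^2}{n_2}.$$
*Suppose that*
$$F:=(\rho^2\alpha^2-\beta^2)\operatorname{Re}m+2\alpha\beta\operatorname{Im}m\operatorname{Im}\mu-W|\mu\alpha+\beta|^2-X\rho^2\alpha^2-\Lambda|m|^2>0\tag{2.5}$$
*for all $\lambda\in[\lambda_1,\lambda_2]$ and $|\mu|=\rho$. Then $\mathcal R(\omega)\le\rho$.*

*Proof* **Step 1: a positive definite form.** Consider the Hermitian form on $\mathbb C^2$
$$H(e,d)=\frac{|\mu\alpha e-\beta d|^2}{\Lambda}-W|e+d|^2-X|d|^2-\operatorname{Re}\big[m\,\overline{(e-d)}\,(e+d)\big].$$
Its entries are
$$H_{11}=\frac{\rho^2\alpha^2}\Lambda-W-\operatorname{Re}m,\qquad H_{22}=\frac{\beta^2}\Lambda-W-X+\operatorname{Re}m,\qquad H_{12}=-\frac{\alpha\beta\bar\mu}\Lambda-W-i\operatorname{Im}m.$$
Since $\operatorname{Re}m\ge0$, we get $\Lambda\det H=F+\Lambda X(W+\operatorname{Re}m)>0$. The determinant remains positive as $X$ is decreased to zero, and $H(1,-1)\ge0$ when $X=0$. Hence $H$ is positive definite. By compactness, this holds uniformly in $(\lambda,\mu)$.

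**Step 2: an estimate for summable sequences.** Fix a problem in $\mathcal P$. Let $(x^k)_{k\in\mathbb Z}$ be any sequence with $x^k=x^*$ for $k<0$. Define $e^k,d^k,\varphi^k$ as above, and put $p^k=e^k+d^k$, $q^k=e^k-d^k$. For $t\in[0,1]$, let
$$\begin{aligned}g^k&=N_1p^{k-1}+N_2(d^k-d^{k-1})-\varphi^{k-1},\\ f_t^k&=(M+\omega I)e^k-(\omega I-M)d^{k-1}-tg^k.\end{aligned}$$
Write $\|e\|_\rho^2=\sum_k\rho^{-2k}\|e^k\|^2$. We claim that
$$\|e\|_\rho\le C\|f_t\|_\rho\quad\text{whenever }\|e\|_\rho<\infty,\tag{2.6}$$
with $C$ independent of $t$ and of the sequence.

Let $\hat e=\sum_ke^k\mu^{-k}$, and similarly for the other sequences. Let $\int$ denote the mean over $|\mu|=\rho$. Put $\pi_j=4(x_+^j)^Tx_-^*\ge0$ and $\pi_k'=4(x_+^*)^Tx_-^k\ge0$. Then
$$(p^j)^Tq^k=\pi_j+\pi_k'-4(x_+^j)^Tx_-^k\le\pi_j+\pi_k',$$
with equality for $j=k$. It follows that $(p^k)^Tq^k\ge0$ and $(p^{k+1}-p^k)^T(q^{k+1}-q^k)\ge0$. It also follows that, for $j\ge1$,
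$$\sum_k\rho^{-2k}(p^{k+j})^Tq^k\le\sum_k\rho^{-2k}(\rho^{2j}\pi_k+\pi_k')\le\sum_k\rho^{-2k}(p^k)^Tq^k,$$
and likewise with $p$ and $q$ interchanged. Furthermore, $\|\varphi^j-\varphi^k\|\le L\|p^j-p^k\|$ for all $j,k\in\mathbb Z$. Parseval's identity now gives
$$\int\operatorname{Re}(m\,\hat q^*\hat p)\ge0,\qquad \int n_0\|\hat\varphi\|^2\le L^2\int n_0\|\hat p\|^2.\tag{2.7}$$

Put $y=\mu(M+\omega I)\hat e-(\omega I-M)\hat d$. Then
$$y-\mu\hat f_t=t\big[M(M^{-1}N_1\hat p)+M\big((\mu-1)M^{-1}N_2\hat d\big)-\hat\varphi\big].$$
Take components in an orthonormal eigenbasis of $M$. Let $\Lambda_i$ and $H_i$ be the values of $\Lambda$ and $H$ at the $i$th eigenvalue. The Cauchy–Schwarz inequality and (2.7) yield
$$\int\sum_i\frac{|y_i-\mu\hat f_{t,i}|^2}{\Lambda_i}\le\int\Big[W\|\hat p\|^2+X\|\hat d\|^2+\operatorname{Re}(m\,\hat q^*\hat p)\Big].$$
Therefore
$$\int\sum_iH_i(\hat e_i,\hat d_i)\le2\int\sum_i\frac{|y_i||\hat f_{t,i}|}{\Lambda_i}\le C_1\|e\|_\rho\|f_t\|_\rho .$$
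Together with Step 1, this proves (2.6).

**Step 3: summability.** Since $\tau_2<1$, every sequence $f_t$ vanishing for $k<0$ determines a unique $e$, and $e^k$ depends only on $f_t^0,\dots,f_t^k$. Call $t$ *good* if $\|f_t\|_\rho<\infty$ implies $\|e\|_\rho<\infty$.

At $\mu=\rho$, (2.5) forces $|\beta|<\rho\alpha$. Hence $\|(M+\omega I)^{-1}(\omega I-M)\|<\rho$, and $t=0$ is good.

Let $t$ be good, and let $\|\cdot\|_{\rho,J}$ be the norm restricted to $k\le J$. Replacing $f_t^k$ by zero for $k>J$ and applying (2.6), we get $\|e\|_{\rho,J}\le C\|f_t\|_{\rho,J}$ for every sequence $e$. Also $\|g\|_{\rho,J}\le C_2\|e\|_{\rho,J}$. So if $|t'-t|\le1/(2CC_2)$, then $\|e\|_{\rho,J}\le2C\|f_{t'}\|_{\rho,J}$ for all $J$, and $t'$ is good. After finitely many steps, $t=1$ is good.

For the iterates of Algorithm 2.1, $f_1^k=0$ when $k\ne0$, and $f_1^0=(M+\omega I)e^0-N_2d^0$. Thus (2.6) gives $\|e^k\|\le C_3\rho^k\|e^0\|$. □

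## 3 Convergence analysis for the case of exact splittings

In this section $\tau_1=\tau_2=0$, so $A=M$, and $0<L<\lambda_1$. The number in (1.3) is then $\rho^*=(h-1+2L_1)/(h+1)$.

### 3.1 The worst-case convergence factor

For $\omega>0$ and $0<s<1$, we introduce
$$\rho=\frac{1-s}{1+s},\qquad \ell=(1+s)L,\qquad u_i=\omega-s\lambda_i,\qquad v_i=\lambda_i-s\omega,$$
and, when $v_1>0$, the polynomial
$$\Gamma(r)=(1-s^2)\,\omega\,\frac{r^2+v_1v_2}{v_1+v_2}-sr^2-\ell r .$$

Let $U=\operatorname{diag}(u_1,u_2)$ and $V=\operatorname{diag}(v_1,v_2)$. Then $U=(1-s^2)\omega I-sV$ and $(v_1+v_2)V=V^2+v_1v_2I$. Hence, for unit vectors $\xi\in R^2$,
$$\Gamma(\|V\xi\|)=\xi^TUV\xi-\ell\|V\xi\|,\tag{3.1}$$
and $\|V\xi\|$ ranges over $[v_1,v_2]$. Since $v_2/v_1\ge\kappa$, we also have
$$\frac{v_1+v_2}{2v_1v_2}\,\Gamma(\sqrt{v_1v_2})=\omega-s\frac{\lambda_1+\lambda_2}2-\ell\frac{v_1+v_2}{2\sqrt{v_1v_2}}\le\omega-s\frac{\lambda_1+\lambda_2}2-\chi\ell.\tag{3.2}$$

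**Theorem 3.1** *Let $\tau_1=\tau_2=0$, $0<L<\lambda_1$, $\omega>0$ and $0<s<1$. Then $\mathcal R(\omega)<(1-s)/(1+s)$ if and only if*
$$v_1>\ell\qquad\text{and}\qquad\Gamma(r)>0\ \text{ for all }r\in[v_1,v_2].\tag{3.3}$$
*In particular, $\mathcal R(\omega)<1$ if and only if $\omega>\chi L$.*

*Proof* **Necessity.** Suppose that (3.3) fails. We show that $\mathcal R(\omega)\ge\rho$ by Lemma 2.3.

If $v_1\le\ell$, take $n=1$, $M=\lambda_1$, $K=-L$ and $S=1$. Then $B_+=v_1-\ell\le0$.

If $u_2\le\ell$, take $n=1$, $M=\lambda_2$, $K=L$ and $S=1$. Then $B_-=u_2-\ell\le0$.

In the remaining case $\Gamma(v_2)=v_2(u_2-\ell)>0$, so $\Gamma$ has a zero $r\in[v_1,v_2]$. Choose a unit vector $\xi$ with $\|V\xi\|=r$, and put
$$M=\operatorname{diag}(\lambda_1,\lambda_2),\qquad p=V\xi,\qquad K=\frac Lr\,\xi p^T,\qquad P=\frac{pp^T}{r^2}.\tag{3.4}$$
Then $\|K\|=L$. By (3.1), the vector $q=\ell rV^{-1}\xi-U\xi$ is orthogonal to $p$. Consequently
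$$B_-(p+q)=Up-\ell r\xi+Vq=0,$$
so $\det B_-=0$.

**Sufficiency.** Condition (3.3) persists when $s$ is slightly increased, so it suffices to prove $\mathcal R(\omega)\le\rho$. In Lemma 2.4 take $n_0=1$ and
$$m=\tfrac12(1+\rho)^2\sigma,\qquad \sigma=(1-\zeta)\sigma_++\zeta\sigma_- .$$
On $|\mu|=\rho$ we have $|1-\mu|^2=(1+\rho)^2[(1-\zeta)s^2+\zeta]$. So $m$ agrees there with a member of $\mathcal M$ provided that
$$0<s^2\sigma_-\le\sigma_+\le\sigma_-.\tag{3.5}$$

Let $u=\omega-s\lambda$ and $v=\lambda-s\omega$, so that $\rho\alpha+\beta=(1+\rho)u$ and $\rho\alpha-\beta=(1+\rho)v$. As the constants $n_1,n_2$ tend to infinity, $4F/(1+\rho)^4$ tends uniformly to
$$2\sigma uv-\sigma^2-\ell^2[(1-\zeta)u^2+\zeta v^2].$$
This is concave in $\lambda$ and concave in $\zeta$. It therefore suffices to satisfy (3.5) together with
$$2\sigma_+u_iv_i-\sigma_+^2>\ell^2u_i^2,\qquad 2\sigma_-u_iv_i-\sigma_-^2>\ell^2v_i^2,\qquad i=1,2.\tag{3.6}$$

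By (3.3), $v_2>v_1>\ell$ and $u_1>u_2>\ell$. Also $u_1-u_2=s(v_2-v_1)$. Hence
$$u_2v_2=u_2v_1+u_2(v_2-v_1)>\ell u_1,\qquad u_1v_1=u_2v_1+s(v_2-v_1)v_1>s\ell v_2.$$
Clearly $u_1v_1>\ell u_1$ and $u_2v_2>s\ell v_2$ as well. Thus $c=\min_iu_iv_i$ exceeds both $\ell u_1$ and $s\ell v_2$. In particular, the value $\sigma_+=\ell u_1$ satisfies the first pair of inequalities in (3.6).

Next apply Lemma 2.1 to the functions $2u_iv_i-\ell(r+v_i^2/r)$ of $r\in[v_1,v_2]$. By (3.1), their combination with weights $\xi_i^2$ equals $2\Gamma(r)>0$ at $r=\|V\xi\|$. So there is an $r\in[v_1,v_2]$ for which $\sigma_-=\ell r$ satisfies the second pair.

Finally, choose
$$\sigma_+=\max\{\ell u_1,s^2\ell r\},\qquad \sigma_-=\max\{\ell u_1,\ell r\}.$$
Each of the earlier values is either unchanged or increased to a number below $c$. The left sides of (3.6) increase on $(0,c]$, so (3.6) still holds. Condition (3.5) holds by construction.

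**The last assertion.** By (3.2), condition (3.3) implies $\omega>\chi L$. Conversely, at $s=0$ we have $\Gamma(r)\ge(\omega/\chi-L)r$. Hence $\omega>\chi L$ gives (3.3) for small $s>0$. □

### 3.2 The optimal parameter

For $\omega\ge\chi\lambda_1$, put $s(\omega)=(\lambda_1-L)/(\omega+L)\in(0,1)$. This is the value of $s$ at which $v_1=\ell$. With $s=s(\omega)$, define the continuous function
$$\Phi(\omega)=\min_{v_1\le r\le v_2}\Gamma(r).$$

**Theorem 3.2** *Let $\tau_1=\tau_2=0$ and $0<L<\lambda_1$. Then the following statements hold.*

1. *$\Phi$ has exactly one zero $\omega_{\rm opt}$ in $(\chi\lambda_1,\omega^*)$. It is the unique minimizer of $\mathcal R$, and*
$$\rho_{\rm opt}:=\mathcal R(\omega_{\rm opt})=\frac{\omega_{\rm opt}-\lambda_1+2L}{\omega_{\rm opt}+\lambda_1}.$$
2. *There is a single problem in $\mathcal P$, of order three and with affine $\Psi$, such that $\operatorname{cf}(\omega I)\ge\rho_{\rm opt}$ for all $\omega>0$, with equality only at $\omega_{\rm opt}$.*
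3. *$(\rho^*)^2<\rho_{\rm opt}<\rho^*$.*
4. *If $L_1$ is fixed and $\kappa\to\infty$, then*
$$\frac{\omega_{\rm opt}}{\omega^*}\to\sqrt{1-\tfrac34L_1},\qquad \frac{\ln\rho_{\rm opt}}{\ln\rho^*}\to\frac1{\sqrt{1-\frac34L_1}}.$$
*Since $L_1$ may be close to 1, the exponent 2 in statement 3 cannot be decreased.*

*Proof* **Existence of a zero.** At $\omega=\chi\lambda_1$, substitute $\ell=\lambda_1-s\omega$ into the right side of (3.2). The result is $s\lambda_1\chi(\chi-h)<0$, so $\Phi(\chi\lambda_1)<0$.

At $\omega=\omega^*$ we have $u_2=hv_1$, $v_2=hu_1$ and $u_1>v_1=\ell$. These give $\ell(u_1+v_i^2/u_1)<2u_iv_i$ for $i=1,2$. Averaging with weights $\xi_i^2$, we get
$$2\ell\|V\xi\|\le\ell\big(u_1+\|V\xi\|^2/u_1\big)<2\xi^TUV\xi .$$
Thus $\Phi(\omega^*)>0$.

Let $\omega_0$ be any zero of $\Phi$ between these points. From now on $s,\rho,\ell,U,V,\Gamma$ refer to $\omega_0$ and $s(\omega_0)$. Note that $\Gamma(v_2)\ge0$ gives $u_1>u_2\ge\ell$.

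**Upper bound at $\omega_0$.** Replace $s$ by $s-\varepsilon$ with $0<\varepsilon<s$, and mark the new quantities by primes. Then $V'=V+\varepsilon\omega_0I$, $u_i'>u_i$ and $\ell'<\ell<v_1'$. For every unit vector $\xi$,
$$\xi^TU'V'\xi>\xi^TUV\xi+\varepsilon\omega_0\ell\ge\ell(\|V\xi\|+\varepsilon\omega_0)\ge\ell'\|V'\xi\|.$$
Theorem 3.1 applies, and $\varepsilon\to0$ gives $\mathcal R(\omega_0)\le\rho$.

**Lower bound for all $\omega$.** Let $r\in[v_1,v_2]$ be a zero of $\Gamma$. Take the direct sum of the example (3.4) and the scalar example $M=\lambda_1$, $K=-L$, $S=1$. Keep this problem and $s$ fixed, and let $\omega$ vary.

For the scalar block, $B_+=s(\omega_0-\omega)$. This vanishes at $\omega_0$ and is negative for $\omega>\omega_0$.

For the other block, use an orthonormal basis whose first vector is $p/r$. Let $B$ be the singular matrix $B_-$ at $\omega_0$. At a general $\omega$ we have $B_-=B+(\omega-\omega_0)\operatorname{diag}(1,-s)$, so
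$$\det B_-=(\omega-\omega_0)\,[B_{22}-sB_{11}+s(\omega_0-\omega)].\tag{3.7}$$

We claim that $r\ge sv_2$. This is clear if $r=v_2$. The case $r=v_1$ is impossible, since $\Gamma(v_1)=v_1(u_1-\ell)>0$. Otherwise $\Gamma(r)=\Gamma'(r)=0$, where the prime now denotes the derivative. With $\ell=v_1$, these equations give
$$r=\frac{2(1-s^2)\omega_0v_2}{v_1+v_2}\ge(1-s^2)\omega_0=u_2+sv_2,$$
which proves the claim.

Now $p^TKp\ge0$ and $p^TUp\le v_2\,\xi^TUV\xi=v_2\ell r$. Hence $sB_{11}\le sv_2\ell/r\le\ell$. The entry $B_{22}$ is a Rayleigh quotient of $V$, so $B_{22}\ge v_1=\ell$. Therefore (3.7) is negative for $\omega<\omega_0$.

By Lemma 2.3, this problem has $\operatorname{cf}(\omega I)\ge\rho$, strictly so when $\omega\ne\omega_0$. Thus $\omega_0$ is the unique minimizer of $\mathcal R$, and in particular the zero of $\Phi$ is unique. This proves statements 1 and 2.

**Statement 3.** The function $1-2(\lambda_1-L)/(\omega+\lambda_1)$ increases with $\omega$. It equals $\rho_{\rm opt}$ at $\omega_{\rm opt}$ and $\rho^*$ at $\omega^*$. At $\chi\lambda_1$ it equals
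$$1-\frac{4(1-L_1)h}{(h+1)^2}>1-\frac{4(1-L_1)(h+L_1)}{(h+1)^2}=(\rho^*)^2.$$

**Statement 4.** Scale so that $\lambda_1=1$ and $L=L_1$. Consider a subsequence along which $\omega_{\rm opt}/h\to a$. By statement 1, $a\in[\frac12,1]$. Then $hs\to\delta=(1-L)/a$ and, coefficientwise,
$$\Gamma(hy)/h\to(a-\delta)y^2-Ly+aL .$$
The intervals $[v_1/h,v_2/h]$ exhaust $(0,\infty)$, so the limit polynomial is nonnegative there. This forces $a>\delta$.

The vertices of the parabolas therefore converge to a positive number, and eventually lie in these intervals. Since $\Phi(\omega_{\rm opt})=0$, the limit polynomial has minimum zero. Hence $4a(a-\delta)=L$, that is, $a^2=1-\frac34L$. The second limit follows from the formulas for $\rho_{\rm opt}$ and $\rho^*$. □

**Remark 3.1** A one-step Euclidean estimate cannot give this theorem. Take $M=\operatorname{diag}(1,h^2)$, $S=I$, $\xi=(2,\sqrt5)^T/3$, $K=-L\mathbf e_1\xi^T$ and $\omega=\omega_{\rm opt}$. With $a^2=1-\frac34L$, expansion of (2.4) gives
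$$\|G\xi\|^2=1-\frac4{ah}\Big(1-\frac{13}{12}L\Big)+o(h^{-1}).$$
For $12/13<L<1$ and large $\kappa$, the iteration map thus expands some distances.

We next show that the bound $(\rho^*)^2$ also holds for diagonal parameters, even if they are chosen with knowledge of $A$ and of the Jacobian of $\Psi$.

**Theorem 3.3** *Let $\tau_1=\tau_2=0$ and $0<L<\lambda_1$. There are a symmetric $A\in R^{3\times3}$ with extreme eigenvalues $\lambda_1,\lambda_2$, a matrix $K$ with $\|K\|=L$, and vectors $b_1,b_2,b_3$ with the following property. For every positive diagonal $\Omega$, at least one of the three problems with $\Psi(z)=Kz+b_j$ has $\operatorname{cf}(\Omega)\ge(\rho^*)^2$.*

*Proof* Scale so that $\lambda_1=1$. In the orthonormal basis $(\mathbf e_1+\mathbf e_2)/\sqrt2$, $(\mathbf e_1-\mathbf e_2)/\sqrt2$, $\mathbf e_3$, define
$$A=\begin{pmatrix}1&0&0\\0&a_2&-c\\0&-c&a_3\end{pmatrix},\qquad K=\begin{pmatrix}-L&0&0\\0&0&0\\0&L&0\end{pmatrix},$$
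where
$$a_2=\frac{\kappa^2+1}{\kappa+1},\qquad a_3=\frac{2\kappa}{\kappa+1},\qquad c=\frac{h(\kappa-1)}{\kappa+1}.$$
Since $a_2+a_3=\kappa+1$ and $a_2a_3-c^2=\kappa$, the eigenvalues of $A$ are $1,1,\kappa$. In the same basis, a positive diagonal matrix takes the form
$$\Omega=\begin{pmatrix}\omega&\omega'&0\\\omega'&\omega&0\\0&0&\omega_3\end{pmatrix}.$$

The matrices $S=-I$, $I$ and $\operatorname{diag}(1,1,-1)$ are unchanged by this change of basis. Let $b_1,b_2,b_3$ correspond to them by Lemma 2.3. Write $(\rho^*)^2=(1-s)/(1+s)$ and $\ell=(1+s)L$. Suppose that all three factors are below $(\rho^*)^2$.

For $S=-I$ we have $G=(A+\Omega)^{-1}(A-\Omega)$. The bound on its spectral radius says that $A-s\Omega$ and $\Omega-sA$ are positive definite.

For $S=I$, Lemma 2.3 gives $\det(A-t\Omega+(1+t)K)>0$ for $0<t\le s$. The leading entry $1-t\omega-(1+t)L$ is positive at $t=0$. If it vanished at some $t\le s$, the determinant would equal $-(t\omega')^2(a_3-t\omega_3)\le0$. Hence it is positive at $t=s$, and
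$$\omega<\frac{1-\ell}s=\frac{2(1-L)}{1-(\rho^*)^2}-1=\frac{\kappa+1-2L}{2(h+L)}.\tag{3.8}$$

For $S=\operatorname{diag}(1,1,-1)$,
$$B_-=\begin{pmatrix}\omega-s+\ell&\omega'&0\\\omega'&\omega-sa_2&-c\\0&sc-\ell&a_3-s\omega_3\end{pmatrix}.$$
The leading $2\times2$ block is positive definite because $\Omega-sA$ is. So $y=\omega-sa_2-\omega'^2/(\omega-s+\ell)$ lies in $(0,\omega-sa_2]$, and
$$0<\frac{\det B_-}{\omega-s+\ell}=y(a_3-s\omega_3)+c(sc-\ell)\le\omega a_3-s\kappa-\ell c.$$
Since $(\rho^*)^2<\rho^*$, we have $s>(1-L)/(h+L)$. Also $\ell>L$. Therefore
$$\omega>\frac{s(\kappa+1)}2+\frac{\ell(\kappa-1)}{2h}>\frac{(1-L)(\kappa+1)+L(\kappa-1)}{2(h+L)}=\frac{\kappa+1-2L}{2(h+L)},$$
which contradicts (3.8). □

## 4 Convergence analysis for the case of general splittings

### 4.1 The exact convergence region

**Theorem 4.1** *Let $L>0$ and $0\le\tau_1,\tau_2<1$. There is an $\omega>0$ with $\mathcal R(\omega)<1$ if and only if*
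$$L<\nu(\tau_1)\qquad\text{and}\qquad\tau_2<\frac{2\sqrt\kappa}{\kappa+1}.\tag{4.1}$$
*In that case every sufficiently large $\omega$ has this property.*

*If (4.1) fails, $\mathcal P$ contains a problem of order two with affine $\Psi$ for which one of the following holds: it has infinitely many solutions, or, for every positive diagonal $\Omega$, some starting vector gives a nonconstant sequence $z^k$ of period two.*

*Proof* **Sufficiency.** Enlarging $\tau_1,\tau_2$ slightly, we may assume that both are positive. Take $m=2\omega+2\eta(1-\bar\mu)$ with $\eta>0$, and first evaluate the expression $F$ of (2.5) at $\rho=1$. For fixed $\eta,n_0,n_1,n_2$ and $\omega\to\infty$, we have uniformly
$$\frac F{4\omega^2}\to\eta\sin^2\theta+E,\qquad E=2\lambda-(1-\zeta)W-\zeta n_2\tau_2^2-\Lambda .$$

At $\zeta=0$, choose $n_0=1/L$ and $n_1=r_{\tau_1}/\tau_1$. By (2.3),
$$E\ge2\nu(\tau_1)-2L-\lambda^2/n_2,$$
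which is positive if $n_2$ is large.

At $\zeta=1$, choose $n_2=r_{\tau_2}/\tau_2$. Then
$$E\ge2\nu(\tau_2)-1/n_0-\lambda^2/n_1,$$
which is positive if $n_0\ge1/L$ and $n_1$ are large.

Interpolate $n_1,n_2$ linearly in $\zeta$, and take $n_0=1/L+c_1|1-\mu|^2$ with the chosen value at $\mu=-1$. Then $E>0$ near $\zeta=0$ and $\zeta=1$, uniformly in $\lambda$. A large $\eta$ therefore makes $\eta\sin^2\theta+E$ positive everywhere.

It follows that $F>0$ at $\rho=1$ for every large $\omega$. For each such $\omega$, continuity gives (2.5) for some $\rho<1$, and Lemma 2.4 applies.

**Necessity of the first condition.** Let $L\ge\nu(\tau_1)$. By continuity there is a $\tau\in[0,\tau_1]$ with $0<\nu(\tau)\le L$. By Lemma 2.2 and a rotation, there is a symmetric $2\times2$ matrix $M$ with eigenvalues $\lambda_1,\lambda_2$ and $\mathbf e_1^TM\mathbf e_1-\tau\|M\mathbf e_1\|=\nu(\tau)$. Put
$$N_1=\frac{\tau M^2\mathbf e_1\mathbf e_1^T}{\|M\mathbf e_1\|},\qquad N_2=O,\qquad \Psi(z)=-\nu(\tau)z+\mathbf e_2 .$$
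By Lemma 2.2, $A=M-N_1$ is positive definite, so the problem belongs to $\mathcal P$. Since $\mathbf e_1^TA\mathbf e_1=\nu(\tau)$, every $z=\varepsilon\mathbf e_1$ with small $\varepsilon\ge0$ is a solution.

**Necessity of the second condition.** Let $\tau_2\ge\tau:=1/\chi$. Choose $M$ in the same way with $\mathbf e_2^TM\mathbf e_2=\tau\|M\mathbf e_2\|$, and put
$$N_1=O,\qquad N_2=-\frac{\tau M^2\mathbf e_2\mathbf e_2^T}{\|M\mathbf e_2\|},\qquad \Psi(z)=\mathbf e_2-M\mathbf e_1 .$$
The matrix $M_2=M+N_2$ is nonsingular because $\tau<1$. Its entry $(M_2)_{22}$ vanishes, so $(M_2)_{12}\ne0$. By Lemma 2.2, the map $x\mapsto(M+\Omega)x-N_2|x|$ is strongly monotone. Hence (2.1) is uniquely solvable for every positive diagonal $\Omega$.

The solution is $(z^*,w^*)=(\mathbf e_1,\mathbf e_2)$, with sign pattern $S=\operatorname{diag}(1,-1)$. Since $N_2P=O$, a small sequence $e^k=(-1)^ke$ satisfies (2.2) exactly when $(\Omega P+M_2Q)e=0$. This holds for $e=\varepsilon(-(M_2)_{12},\Omega_{11})^T$. Its first component is nonzero, so $z^k$ alternates between two different points. □

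### 4.2 The worst-case rate for large condition numbers

Fix $L_1$, $t_1$ and $t_2$. For $a>0$ define
$$\begin{aligned}\delta_+(a)&=\min_\xi\Big[\frac{1-L_1}a\xi_1^2+a\xi_2^2-t_1\xi_1\xi_2\Big],\\ \delta_-(a)&=\min_\xi\Big[(a-t_1)\xi_1^2+\frac{\xi_2^2-L_1\xi_1\xi_2}a-t_2\xi_1\Big],\end{aligned}$$
where $\xi$ runs over the nonnegative unit vectors of $R^2$. Put
$$\Delta(a)=\max\{0,\min\{\delta_+(a),\delta_-(a)\}\}.$$

**Theorem 4.2** *Fix $0<L_1<1$, $0\le t_1<2$ and $t_2\ge0$. Let $\tau_i=t_i/\sqrt\kappa$ and $\kappa\to\infty$. If $\omega/\omega^*\to a\in(0,\infty)$, then*
$$\mathcal R(\omega)=1-\frac{2\Delta(a)+o(1)}{\sqrt\kappa}.$$
*Moreover,*
$$\inf_{\omega>0}\mathcal R(\omega)=1-\frac{2\sup_{a>0}\Delta(a)+o(1)}{\sqrt\kappa}.$$

*Proof* Scale so that $\lambda_1=1$, $\lambda_2=h^2$ and $L=L_1$.

**Lower bound.** We apply Lemma 2.3 with the reflection
$$S=\begin{pmatrix}\cos(2c/h)&\sin(2c/h)\\\sin(2c/h)&-\cos(2c/h)\end{pmatrix},$$
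where the constant $c$ is chosen below.

First take $M=\operatorname{diag}(1,h^2)$, $N_1=\tau_1M\mathbf e_2\mathbf e_1^T$, $N_2=O$ and $K=-L\mathbf e_1\mathbf e_1^T$. Expansion of (2.4) gives
$$G=I-\frac2hD_++o(h^{-1}),\qquad D_+=\begin{pmatrix}(1-L)/a&-c\\c-t_1&a\end{pmatrix}.$$

Next let $\xi$ attain $\delta_-(a)$. Take $M=\operatorname{diag}(h^2,1)$, $N_1=-\tau_1M\mathbf e_1\mathbf e_1^T$, $N_2=\tau_2M\mathbf e_1\xi^TS$ and $K=L\mathbf e_2\mathbf e_1^T$. Then
$$G=-I+\frac2hD_-+o(h^{-1}),\qquad D_-=\begin{pmatrix}a-t_1&-c\\c-L/a&1/a\end{pmatrix}-t_2\mathbf e_1\xi^T.$$

Both problems belong to $\mathcal P$ for large $h$, since $\nu(\tau_1)\to1-t_1^2/4>0$ and $\tau_1+\tau_2\to0$.

In either case the corresponding minimizer $\xi$ satisfies $\xi^TD_\pm\xi=\delta_\pm(a)$ for every $c$. Changing $c$ adds an arbitrary multiple of $(-\xi_2,\xi_1)^T$ to $D_\pm\xi$. We may thus choose $c$ so that $D_\pm\xi=\delta_\pm(a)\xi$. Continuity of eigenvalues gives
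$$\limsup h(1-\mathcal R(\omega))\le2\Delta(a).$$

**Upper bound.** There is nothing to prove if $\Delta(a)=0$. Otherwise fix $0<\delta<\Delta(a)$ and put $\rho=1-2\delta/h$. The inequality $\delta_+(a)>0$ means $t_1^2<4(1-L)$, so $L<\nu(\tau_1)$ for large $h$. We construct the multipliers of Lemma 2.4 in three steps.

*(i) The endpoints.* For $y=(y_0,y_1,y_2)\in(0,\infty)^3$, let $T=y_0L^2/a+y_1t_1^2$ and
$$\begin{aligned}\Phi_1(\zeta,y)&=2(1/a-\delta)-(1-\zeta)T-\zeta y_2t_2^2-1/(ay_0),\\ \Phi_2(\zeta,y)&=2(a-\delta)-\zeta T-\zeta y_2t_2^2-1/y_1-1/y_2 .\end{aligned}$$
Both functions are concave in $y$. For a nonnegative unit vector $\xi$, optimizing over each $y_i$ separately gives
$$\begin{aligned}\sup_y[\xi_1^2\Phi_1(0,y)+\xi_2^2\Phi_2(0,y)]&\ge2(\delta_+(a)-\delta)>0,\\ \sup_y[\xi_2^2\Phi_1(1,y)+\xi_1^2\Phi_2(1,y)]&\ge2(\delta_-(a)-\delta)>0.\end{aligned}$$
By Lemma 2.1, there are $y^+$ and $y^-$ such that $\Phi_1,\Phi_2$ are positive at $(0,y^+)$ and at $(1,y^-)$. We may take $y_0^+=1/L$, since this value maximizes $\Phi_1(0,\cdot)$ and does not affect $\Phi_2(0,\cdot)$.

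*(ii) Interpolation.* Choose $\sigma=1+c_2|1-\mu|^2$ and $n_0=1/(aL)+c_1|1-\mu|^2$ with $c_1,c_2\ge0$, so that $an_0/\sigma=y_0^-$ at $\mu=-1$. On the unit circle $|1-\mu|^2=4\zeta$, and $y_0(\zeta):=an_0/\sigma$ moves monotonically from $1/L$ to $y_0^-$. Consider
$$\Phi_1+\Phi_2=2\Big(a+\frac1a-2\delta\Big)-\frac{y_0L^2+1/y_0}a-\Big(y_1t_1^2+\frac1{y_1}\Big)-\Big(2\zeta y_2t_2^2+\frac1{y_2}\Big).$$
At $(\zeta,y_0(\zeta),y_1^-,y_2^-)$ this sum is at least its value at $(1,y^-)$, and hence positive, for every $\zeta\in[0,1]$.

By concavity, the sum is then positive for $\zeta=0$ and $y_0=1/L$ along the whole segment from $(y_1^+,y_2^+)$ to $(y_1^-,y_2^-)$. Let $(y_1(\zeta),y_2(\zeta))$ traverse this segment on a sufficiently short interval $[0,\varepsilon]$ and stay constant afterwards. Along the resulting path, $\Phi_1+\Phi_2>0$ on $[0,1]$.

The intervals $(-\sigma\Phi_1,\sigma\Phi_2)$ are therefore nonempty, vary continuously with $\zeta$, and contain zero at $\zeta=0$ and $\zeta=1$. Shrink them slightly to closed intervals and take in each the point nearest to zero. This is a continuous function vanishing at both ends. A Bernstein polynomial $Z(\zeta)$ of high degree for this function satisfies
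$$Z(0)=Z(1)=0,\qquad -\sigma\Phi_1<Z<\sigma\Phi_2\quad\text{on }[0,1].$$
Since $4\zeta(1-\zeta)=\sin^2\theta$, $Z$ is $\sin\theta$ times a sine polynomial. Every sine polynomial is the imaginary part, on the unit circle, of a member of $\mathcal M$. Hence there is an $\tilde m\in\mathcal M$ with $\sin\theta\operatorname{Im}\tilde m(e^{i\theta})=Z$.

*(iii) Verification.* None of these choices depends on $h$. In Lemma 2.4 use $n_0$ as above and
$$m=2h\sigma+2\tilde m,\qquad n_i=h^2(1+4c_2\zeta)\,y_i(\zeta),\quad i=1,2.$$
Substitution into (2.5) gives, uniformly in $\theta$,
$$\frac{F|_{\lambda=1}}{4a^2h^2}\to\sigma\Phi_1+Z>0,\qquad \frac{F|_{\lambda=h^2}}{4h^4}\to\sigma\Phi_2-Z>0.$$
As a polynomial in $\lambda$, $F$ has degree at most two. Its linear coefficient is $(8a\sigma+o(1))h^2>0$. So $F$ is either concave or increasing for $\lambda>0$, and positivity at the two ends implies positivity on $[1,h^2]$. Thus $\mathcal R(\omega)\le1-2\delta/h$ for large $h$. Letting $\delta\uparrow\Delta(a)$ proves the first formula.

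**The infimum.** Scalar problems with constant $\Psi$ give $1-\mathcal R(\omega)\le2\min\{1/\omega,\omega/h^2\}$. Hence $h(1-\mathcal R(\omega))\to0$ whenever $\omega/h$ tends to $0$ or $\infty$. Apply this and the first formula to subsequences of almost minimizing parameters. This bounds $\inf\mathcal R$ from below as claimed. The choices $\omega=ah$ give the matching upper bound. □

**Remark 4.1** In this scaling, (1.3) has the coefficient $1-L_1-t_1-t_2$ in place of $\sup_a\Delta(a)$.

## 5 Numerical examples

The values below are evaluated from the preceding formulas.

**Example 5.1** Let $\lambda_1=28$, $\lambda_2=281$, $L=20$ and $\tau_1=\tau_2=0$. At $\omega=60$ we have $s(\omega)=1/10$, $v_1=\ell=22$, $v_2=275$ and
$$\Gamma(r)=(r-110)^2/10 .$$
Hence $\omega_{\rm opt}=60$ and $\rho_{\rm opt}=9/11$. The extremal problem of Theorem 3.2 has $S=\operatorname{diag}(1,1,-1)$ and
$$A=\frac19\begin{pmatrix}252&0&0\\0&2452&-110\sqrt{14}\\0&-110\sqrt{14}&329\end{pmatrix},\qquad K=\frac{20}9\begin{pmatrix}-9&0&0\\0&5&0\\0&2\sqrt{14}&0\end{pmatrix}.$$
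At $\omega=60$, both $9/11$ and $-9/11$ are eigenvalues of $G$. Table 1 shows that the optimal parameter lies outside the convergence interval of Huang and Ma (2018).

**Table 1** Comparison for Example 5.1

| | Convergence interval | Best parameter | Factor |
|---|---|---|---|
| Huang and Ma (2018) | $\omega>71.07$ | $88.70$ | $0.8629$ |
| Exact worst case | $\omega>34.84$ | $60$ | $0.8182$ |

**Example 5.2** Let $\lambda_1=1$, $\lambda_2=99$ and $L=0.95$. Condition (1.2) is $\tau_1+\tau_2<0.05/\sqrt{99}\approx0.005$. The exact region (4.1) is $\tau_1<0.04$ and $\tau_2<\sqrt{99}/50\approx0.199$.

## 6 Conclusions

We have found the limits of the positive definite theory of the accelerated modulus-based method, when $M_1$ is symmetric and the problem is described by $\lambda_1,\lambda_2,L,\tau_1,\tau_2$. The convergence condition (1.2) can be enlarged to (4.1) and no further. For exact splittings, a smaller parameter always improves the worst-case rate in (1.3), but no diagonal parameter improves it by more than a factor 2.

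For general splittings, we have determined the rate only to leading order as $\kappa\to\infty$. Our extremal maps $\Psi$ generally couple the coordinates, as the hypotheses of Huang and Ma allow, so better rates may hold for diagonal nonlinearities. The $H_+$-matrix case and the two-step method are not treated here.
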